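# How to Time Your HiPPO: Log-Uniform Timescales Are an Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** State space models (SSMs) such as S4 summarize their input in the state of a linear time-invariant system. The HiPPO framework explains what this state stores at a given timescale. When the timescale is unknown, the standard practice is to use many of them, drawn log-uniformly. We determine how this compares with every other way of storing the past. The task is to recall a smooth signal at all lags in $[1,L]$, as accurately as $N$ numbers could if the window were known. We prove that every continuous encoder needs at least $N\log L$ numbers, even if it is nonlinear and sees the whole history at once. A time-invariant SSM with real, nearly geometric eigenvalues attains this bound up to an additive constant independent of $L$, for all smoothness orders up to any fixed one simultaneously. We also prove that log-uniform timescales are asymptotically optimal for every stable, controllable base SSM, and that every optimal SSM has log-uniform eigenvalue moduli. HiPPO-LegS with a single timescale needs at least order $\sqrt{L/\log L}$ states. The main tool is a sharp inequality for functions whose Laplace transform has logarithmically dense real zeros.

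## 1 Introduction

S4 [3] and its descendants carry the past of a sequence in the state of a system $x'=\mathbf Ax+\mathbf Bu$. Linearity and time invariance make this state cheap to maintain. The HiPPO framework [2, 4] gives it a meaning: for suitable $(\mathbf A,\mathbf B)$, it lists the coefficients of the history in an orthogonal basis. Gu, Johnson, Timalsina, Rudra and Ré [1] extended this interpretation to the matrix used by S4, and identified $1/\Delta$, the inverse step size, as the length of history that the state covers.

Two questions remain. First, a HiPPO state is optimal only within a basis chosen in advance. The theory does not say how much is lost by using a linear time-invariant recurrence at all. Second, the relevant length of history is usually unknown. S4 and Mamba [5] respond by drawing $\Delta$ log-uniformly. The experiments in [1] show that the range of $\Delta$ matters greatly, and that the ranking of SSMs reverses when it is misspecified. They do not tell us what an unknown timescale must cost, or whether log-uniform sampling is the best response.

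We answer both questions for signals with a bounded $r$-th derivative. If the window $[0,T]$ is known, the best error achievable with $N$ numbers is asymptotically $k_r(T/N)^r$, for a classical constant $k_r$. A memory that matches this for every window must have error about $k_r(t/N)^r$ at each lag $t$. We call this *resolution $N$* and make it exact in Definition 2. Our results are as follows.

- **Linear time-invariant memory is optimal up to an additive constant.** Resolution $N$ on the lags $[1,L]$ requires $N\log L$ numbers from any continuous encoder. This covers nonlinear RNNs, selective SSMs and offline compression. An SSM with real eigenvalues and a linear readout needs only $N\log L+C$ (Theorem 3).
- **Log-uniform timescales make any base SSM asymptotically optimal.** For large $N$, copies of a stable, controllable $(\mathbf A,\mathbf B)$ with log-uniform $\Delta$ come within a factor $1+\varepsilon$ of this error, with $N(\log L+C')$ states in total (Theorem 6).
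- **Log-uniformity is necessary.** In every optimal SSM, the log-moduli of the eigenvalues are uniformly distributed, with discrepancy $O(\log\log L)$ (Theorem 7). HiPPO-LegS with one timescale needs exponentially more states than the optimum (Proposition 8).

## 2 Background

### 2.1 State Space Models and Their Rates

We fix the present moment and write $u(s)$ for the input at lag $s\ge0$. Logarithms are natural, and $\hat u(z)=\int_0^\infty e^{-zs}u(s)\,ds$ is the Laplace transform.

An **SSM** of size $n$ is a pair $\mathbf A\in\mathbb R^{n\times n}$, $\mathbf B\in\mathbb R^n$ in which all eigenvalues of $\mathbf A$ have negative real part. Its state is

$$x(u)=\int_0^\infty e^{s\mathbf A}\mathbf B\,u(s)\,ds .$$

The **rates** $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $-\mathbf A$, counted with multiplicity. They may be complex. The SSM is *controllable* if $\mathbf B,\mathbf{AB},\dots$ span $\mathbb R^n$.

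**Timescales.** Running the SSM at timescale parameter $\Delta$ means replacing it by $(\Delta\mathbf A,\Delta\mathbf B)$ [1]. This multiplies every rate by $\Delta$. The rates of HiPPO-LegS, for example, become $\Delta,2\Delta,\dots,n\Delta$.

### 2.2 Online Function Approximation with an Unknown Timescale

**Definition 1.** For an integer $r\ge1$, let $W_r$ be the set of $u:[0,\infty)\to\mathbb R$ such that $u^{(r-1)}$ is 1-Lipschitz. A **memory** of size $n$ is a map $\Phi:W_r\to\mathbb R^n$ that is continuous in the norm $\|u\|_*=\sup_s|u(s)|/(1+s)^r$. Its **recall error** at lag $t$ is

$$\mathrm{err}_r(t)=\inf_{\mathcal D:\mathbb R^n\to\mathbb R}\ \sup_{u\in W_r}|u(t)-\mathcal D(\Phi(u))| .$$

The decoder $\mathcal D$ is arbitrary, and a memory need not be updatable online. Continuity is the usual condition that prevents packing many numbers into one [19]. Every SSM is a memory, and its error has a simple description.

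**Proposition 1.** For an SSM, $\mathrm{err}_r(t)=\sup\{|u(t)|:u\in W_r,\ x(u)=0\}$. When finite, this error is attained by a linear readout $\mathbf Cx$. If $\hat u$ vanishes at all the rates, with multiplicity, then $x(u)=0$. The converse holds for controllable SSMs.

Let $I^rf(t)=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}f(s)\,ds$ be the $r$-fold integral, and let $\sigma_h(x)=(-1)^{\lfloor x/h\rfloor}$.

**Definition 2 (Resolution).** For $h>0$, set

$$\kappa_r(h)=\sup_{t>0}\ t^{-r}\,\big|I^r[\sigma_h\circ\log](t)\big| .$$

A memory has **resolution $N$ on $[1,L]$ for $W_r$** if

$$\mathrm{err}_r(t)\le\kappa_r(1/N)\,t^r\qquad\text{for all }t\in[1,L].$$

**Proposition 2.** With $q=e^{-h}$,

$$\kappa_r(h)=\frac1{r!}\max_{q\le y\le1}\left|\sum_{i=0}^r\binom ri\frac{2(-y)^i}{1+q^i}\right| . \tag{1}$$

In particular $\kappa_1(h)=\tanh\frac h2$ and $\kappa_2(h)=\frac12\tanh^2\frac h2$. The function $\kappa_r$ increases continuously from $0$ to $1/r!$, and for $0<\mu<1$,

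$$\kappa_r((1-\mu)h)\le\big(1-\mu(1-\tanh\tfrac h2)\big)\,\kappa_r(h). \tag{2}$$

As $h\to0$,

$$\frac{\kappa_r(h)}{h^r}\to k_r:=\frac4{\pi^{r+1}}\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}} . \tag{3}$$

Thus every tolerance $\kappa t^r$ with $0<\kappa<1/r!$ corresponds to exactly one real $N>0$. The classical $N$-width of $W_r$ in the uniform norm on $[0,T]$ is $(1+o(1))k_r(T/N)^r$ [13]. By (3), resolution $N$ asks for this accuracy on all windows at once.

For $r=1$, a cache of about $N\log L$ samples at geometrically spaced lags has resolution $N$. Such a cache cannot update itself, since the samples it will need next are ones it has discarded.

## 3 Optimal Memory Across Timescales

Section 3.1 determines the optimal size of a memory. Section 3.2 treats S4's initialization. Section 3.3 describes what optimal SSMs must look like and how to normalize them. All proofs are in Appendix B.

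### 3.1 The Cost of an Unknown Timescale

**Theorem 3 (Main theorem).** Let $N>0$.

(a) For every $r\ge1$ and $L>1$, a memory with resolution $N$ on $[1,L]$ for $W_r$ has size at least $N\log L$.

(b) For every $r_0$ there is $C=C(N,r_0)$ with the following property. For every $L>1$, some SSM with distinct real rates and size at most $N\log L+C$ has resolution $N$ on $[1,L]$ for all of $W_1,\dots,W_{r_0}$.

The SSM in (b) is a bank of exponential moving averages. Its rates form a geometric progression of ratio $e^{1/N}$, slightly compressed toward the two ends. Only the linear readout depends on $r$ and on the lag. Nonlinearity, input-dependent dynamics and offline access together save at most $C$ numbers, however long the horizon.

The two bounds meet because of the following inequality.

**Theorem 4.** Let $|f|\le1$ on $(0,\infty)$, and suppose that $\hat f$ has a zero in every interval $[\lambda,e^h\lambda]$ with $\lambda>0$. Then

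$$|I^rf(t)|\le\kappa_r(h)\,t^r\qquad\text{for all }t>0,\ r\ge1 .$$

The function $f=\sigma_h\circ\log$ satisfies the hypothesis, so the constant is sharp.

The hypothesis involves infinitely many rates. The next result shows that those far from $1/t$ have little influence on lag $t$.

**Corollary 5.** Fix $r$ and $h_0>0$. There are $a,C,R_0>0$ such that the following holds for $R\ge R_0$ and $h\in[h_0/2,h_0]$. Suppose the rates of a controllable SSM include $e^{-z_0},\dots,e^{-z_M}$, where

$$h_0/2\le z_{k+1}-z_k\le h,\qquad z_0\le\log t-2R,\qquad z_M\ge\log t+2R .$$

Then $\mathrm{err}_r(t)\le(\kappa_r(h)+Ce^{-aR})\,t^r$.

In particular, exactly geometric rates approach the optimal error exponentially fast in the number of extra states.

### 3.2 Explanation of Log-Uniform Initialization

S4 does not place its rates individually. It takes copies of one base SSM and draws a timescale for each. For large $N$ this is as good as placing them, whatever the base.

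**Theorem 6.** Fix a controllable SSM $(\mathbf A,\mathbf B)$ of size $m$, an order $r$ and $\varepsilon>0$. There are $\Lambda,N_0,c,C>0$ such that the following holds for all $N\ge N_0$ and $L\ge1$. Draw $\Delta_1,\dots,\Delta_H$ independently and log-uniformly from $[N/(\Lambda L),\,\Lambda N]$, where

$$H=\lceil N\log(\Lambda^2L)/m\rceil .$$

Feed the same input to all the systems $(\Delta_i\mathbf A,\Delta_i\mathbf B)$. With probability at least $1-C(1+\log L)e^{-cN}$, their joint state satisfies

$$\mathrm{err}_r(t)\le(1+\varepsilon)\,\kappa_r(1/N)\,t^r\qquad\text{for all }t\in[1,L].$$

If the $\log\Delta_i$ are equally spaced over the same range, this bound holds deterministically.

The total size is at most $N(\log L+2\log\Lambda)+m$, and $\Lambda$ depends on neither $N$ nor $L$.

The base drops out for a simple reason. Roughly, an SSM retains the frequency $\xi$ for a time equal to its *group delay*

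$$\tau(\xi)=\sum_j\frac{2\operatorname{Re}\lambda_j}{|\lambda_j+i\xi|^2}. \tag{4}$$

Every base of size $m$ has $\int_0^\infty\tau=\pi m$. Averaging over log-uniform dilations keeps only this integral, and gives $\tau(\xi)\approx\pi N/|\xi|$.

### 3.3 Properties of Optimal SSMs: Spectrum and Normalization

**Spectrum.** The next theorem allows complex and repeated rates.

**Theorem 7.** Fix $r$ and $N$. There is $C$ such that, if an SSM of size $n$ has resolution $N$ on $[1,L]$ for $W_r$, then every interval $J\subset[0,\log L]$ satisfies

$$-C\log(2n)\ \le\ \#\{j:-\log|\lambda_j|\in J\}-N|J|\ \le\ (n-N\log L)+C\log(2n).$$

When $n=N\log L+O(1)$, both bounds are $O(\log\log L)$. A spectrum as concentrated as that of HiPPO-LegS is far from optimal.

**Proposition 8.** Suppose HiPPO-LegS of size $n$, at any single timescale, has resolution $N$ on $[1,L]$ for $W_r$. Then $L\le C(n+1)^2\log(n+1)$, where $C=C(N,r)$.

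**Normalization.** Any real rates can be put in HiPPO form:

$$\mathbf A_{ij}=-\begin{cases}2\sqrt{\lambda_i\lambda_j}&i>j\\ \lambda_i&i=j\\0&i<j\end{cases}\qquad\qquad\mathbf B_i=\sqrt{2\lambda_i}. \tag{5}$$

This is the classical Takenaka–Malmquist system. The choice $\lambda_i=i+\frac12$, $i\ge0$, gives HiPPO-LegS with $\mathbf A$ shifted by $\frac12\mathbf I$. With the rates of Theorem 3(b), we call it **HiPPO-Geo**.

**Proposition 9.** The SSM (5) is controllable, and its kernels $e^{s\mathbf A}\mathbf B$ are orthonormal on $[0,\infty)$. The matrix $\mathbf A+\frac12\mathbf{BB}^\top$ is skew-symmetric. Every readout $\mathbf C$ with error at most $t^r$ on $W_r$ at lag $t$ satisfies

$$|\mathbf C|\le2\Big(2\sum_i\lambda_i\Big)^{r+1/2}t^r .$$

So HiPPO-Geo is an orthogonal SSM in the sense of [1], and has the normal-plus-rank-one structure used by S4. The sum of its rates is bounded independently of $L$. A state perturbation of norm $\delta$ therefore adds only $O(\delta)\,t^r$ to the error, uniformly in the horizon.

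### 3.4 Discussion

| Memory | Size for resolution $N$ on $[1,L]$ | Result |
|---|---|---|
| Any continuous encoder | $\ge N\log L$ | Theorem 3(a) |
| HiPPO-Geo | $\le N\log L+C$ | Theorem 3(b) |
| Any controllable base with log-uniform $\Delta$ (large $N$, error factor $1+\varepsilon$) | $\le N(\log L+C')$ | Theorem 6 |
| HiPPO-LegS with one $\Delta$ | $\ge c\sqrt{L/\log L}$ for $L\ge2$ | Proposition 8 |

**The source of long-range memory.** In [1], S4's long-range ability is attributed to the infinite support of the LegS measure. For the recall problem studied here, that is not enough, by Proposition 8. The logarithmic cost comes from the spread of timescales, and the base matrix affects only lower-order terms.

**Scope.** These results concern what a state can store, in continuous time and in the worst case over $W_r$. They do not address training dynamics. Theorem 6 concerns copies that read a common signal, whereas the channels of a deep S4 layer read learned features. We have not optimized the additive constant in Theorem 3(b).

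## 4 Summary: How to Time Your HiPPO

- An unknown timescale costs a factor of $\log L$ in state size, with leading constant exactly one.
- Exponential moving averages attain this cost up to an additive constant, and no continuous memory does better.
- Accuracy is governed by the number $N$ of eigenvalues per factor of $e$ in modulus. Multiplying the horizon by ten costs about $N\log10$ further states.

## References

[1] A. Gu, I. Johnson, A. Timalsina, A. Rudra, C. Ré. How to train your HiPPO: State space models with generalized orthogonal basis projections. arXiv:2206.12037.

[2] A. Gu, T. Dao, S. Ermon, A. Rudra, C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. NeurIPS 2020.

[3] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. ICLR 2022.

[4] A. Voelker, I. Kajić, C. Eliasmith. Legendre memory units. NeurIPS 2019.

[5] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

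[6] K. Shankar, M. Howard. Optimally fuzzy temporal memory. JMLR 14, 2013.

[7] Y. Cao. Optimal decay spectra for linear recurrences. arXiv:2604.07658.

[8] J. Goffinet, C. Hanks, D. Carlson. HiPPO Zoo. arXiv:2602.21340.

[9] A. François, A. Orvieto, F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287.

[10] Y. Song. The cost of long memory. arXiv:2610.08816.

[11] X. Liu et al. Diagonal state space models are rational dictionaries. arXiv:2612.21828.

[12] H. Babaei, M. White, S. Alemohammad, R. Baraniuk. SaFARi: State-space models for frame-agnostic representation. arXiv:2505.08977.

[13] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[14] N. Korneichuk. *Exact Constants in Approximation Theory*. Cambridge, 1991.

[15] A. Ligun. Inequalities for upper bounds of functionals. Analysis Math. 2, 1976.

[16] O. Vinogradov. Sharp inequalities for approximations of convolution classes on the real line as the limit case of inequalities for periodic convolutions. Siberian Math. J. 58, 2017.

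[17] O. Vinogradov. Sharp constants for approximations of convolution classes with an integrable kernel by spaces of shifts. St. Petersburg Math. J. 30, 2019.

[18] L. Hörmander. A new proof and a generalization of an inequality of Bohr. Math. Scand. 2, 1954.

[19] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math. 63, 1989.

[20] C. Hobby, J. Rice. A moment problem in $L_1$ approximation. Proc. AMS 16, 1965.

[21] K. Glover, R. Curtain, J. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. SIAM J. Control Optim. 26, 1988.

[22] N. Ostrowsky, D. Sornette, P. Parker, E. Pike. Exponential sampling method for light scattering polydispersity analysis. Optica Acta 28, 1981.

[23] C. Micchelli, T. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

## A Related Work

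**HiPPO and its extensions.** The works [1, 2, 4, 12] start from a basis and a measure, and derive the dynamics of the coefficients. Multiscale HiPPO [8] represents a log-uniform continuum of timescales in one state. Here the accuracy is prescribed, and the size is minimized over all continuous encoders. Takenaka–Malmquist coordinates for SSMs are studied in [11].

**Geometric timescales.** The closest predecessor is Shankar and Howard [6]. They argue for geometric bins in an ideal buffer that cannot be updated online. As a substitute they propose leaky integrators with geometric rates, decoded by approximate Laplace inversion. Theorem 3 shows that, with the best linear decoder, such a substitute loses only a bounded number of states. Geometric sampling of Laplace transforms is also established in inverse problems [22]. Cao [7] derives decay spectra from scale-invariance assumptions on the data. Song [10] finds the order of the state size needed for a power-law prediction kernel. François, Orvieto and Bach [9] bound the error of linear recurrences at a single lag. To our knowledge, none of these gives an exact state count or proves optimality against nonlinear encoders.

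**Approximation theory.** Proposition 1 is Smolyak's lemma (see [23]). The lower bound adapts the classical perfect-spline argument for widths [13], which combines the Borsuk–Ulam theorem with the sign functions of [20]. Theorem 4 is an inequality of Bohr–Favard type. Its proof follows the zero-counting method of Kolmogorov's comparison theorem [14], as used for periodic splines by Ligun [15]. Vinogradov passes to the line through long periods [16], and proves sharp bounds for approximation by equally spaced shifts of a kernel [17]. The additional steps here are to treat the Laplace transform as the limit of repeated integration in logarithmic time, to allow irregular zeros, and to localize to finitely many rates without losing the constant. The $L^1$ bound in Lemma B.5 is a case of the nuclear-norm bound in [21].

## B Proof Details

Throughout, $\|\cdot\|$ applied to a function is the supremum norm. Constants $c,C$ may change from line to line.

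### B.1 Proofs from Background

**Proof of Proposition 1.** Let $e$ be the stated supremum. If $x(u)=0$, then $u$ and $-u$ have the same state, so $\mathrm{err}_r(t)\ge e$.

Suppose $e<\infty$. On the kernel of $x$ in $\operatorname{span}W_r$ we have $|u(t)|\le e\|u^{(r)}\|$. By Hahn–Banach, this functional extends to a functional $\ell$ on $\operatorname{span}W_r$ with the same bound. The difference $u(t)-\ell(u)$ vanishes on the kernel of $x$, so it equals $\mathbf Cx(u)$ for some $\mathbf C$. This readout has error at most $e$.

Finally, $x(u)=\hat u(-\mathbf A)\mathbf B$, which is zero if $\hat u$ vanishes at the rates with multiplicity. If the SSM is controllable, $x(u)=0$ forces $\hat u(-\mathbf A)=0$, and the minimal and characteristic polynomials of $\mathbf A$ coincide. This gives the converse. ∎

**Logarithmic time.** Define the probability densities

$$g_m(x)=me^{-x}(1-e^{-x})^{m-1}\mathbf 1_{x>0},\qquad g_\infty(x)=\exp(-x-e^{-x}).$$

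For bounded $F$ on $\mathbb R$, put $F_0=F$ and $F_m=g_m*F$ for $1\le m\le\infty$. If $f(s)=F(\log s)$, a change of variables gives

$$I^mf(t)=\frac{t^m}{m!}F_m(\log t),\qquad\lambda\hat f(\lambda)=F_\infty(-\log\lambda). \tag{6}$$

Differentiating the first identity gives, almost everywhere,

$$F_m'=m(F_{m-1}-F_m). \tag{7}$$

Hence $g_m$ is the convolution of the exponential densities with rates $1,\dots,m$. Also $g_m(\cdot+\log m)\to g_\infty$ pointwise, and so in $L^1$ by Scheffé's lemma. Therefore

$$F_m(\cdot+\log m)\to F_\infty\quad\text{uniformly}. \tag{8}$$

Write $E_m^h=(\sigma_h)_m$ and $e_m(h)=\|E^h_m\|$, so that $\kappa_r=e_r/r!$. Each $E_m^h$ changes sign under translation by $h$. The Fourier transforms of $g_m$ and $g_\infty$ are $\prod_{j\le m}j/(j+i\xi)$ and $\Gamma(1+i\xi)$. Neither vanishes, so $e_m(h)>0$ for $1\le m\le\infty$. The second decays exponentially, so $E_\infty^h$ is real analytic.

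**Proof of Proposition 2.** Let $Y$ have density $g_r$. For $0\le x\le h$,

$$E_r^h(x)=1-2\sum_{j\ge0}(-1)^j\Pr(Y>x+jh).$$

Expand $\Pr(Y>v)=1-(1-e^{-v})^r$, sum the geometric series and put $y=e^{-x}$. This gives (1), and with it continuity, the two special cases and the limit $1/r!$.

The Fourier series of the square wave gives

$$\frac{E_r^h(hx)}{r!\,h^r}=\frac4\pi\operatorname{Im}\sum_{l=1,3,5,\dots}\frac{e^{i\pi lx}}{l\prod_{j=1}^r(jh+i\pi l)} .$$

As $h\to0$, this converges uniformly to the $r$-th mean-zero periodic antiderivative of $\sigma_1$. That function is the Euler spline, whose maximum is $k_r$. This proves (3).

For (2), write $E_r^h(hx)=\mathbb E\,\sigma_1\big(x-\sum_{j\le r}X_j/(jh)\big)$ with independent standard exponentials $X_j$. Let $Y_j$ be independent variables that are $0$ with probability $1-\mu$ and otherwise exponential with rate $1-\mu$. Comparing Laplace transforms shows that $X_j+Y_j$ has the law of $X_j/(1-\mu)$. So replacing $h$ by $(1-\mu)h$ convolves the function $x\mapsto E_r^h(hx)$ with the law of $\sum_jY_j/(jh)$.

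With probability $\mu$, the term $Y_1/h$ is exponential with rate $h'=(1-\mu)h$. On functions that change sign under translation by 1, convolution with this density has norm at most $(1-e^{-h'})/(1+e^{-h'})\le\tanh(h/2)$. The other convolutions have norm at most 1. This proves (2), and hence strict monotonicity. ∎

### B.2 General Theory

Call $G$ **$h$-admissible** if $\|G\|<1$ and $G$ has period $2ph$ for some integer $p\ge1$.

**Lemma B.1 (Crossing rule).** Let $G$ be $h$-admissible, $1\le m\le\infty$ and $\|G_m\|<e_m(h)$. Let $E$ be a translate of $E_m^h$, let $E(x_*)=e_m(h)$, and put $D=E-G_m$. Then there are no $x<x'$ in $[x_*-h,x_*]$ with $D(x)>0>D(x')$, and no $x<x'$ in $[x_*,x_*+h]$ with $D(x)<0<D(x')$.

*Proof.* Let $Z$ be the corresponding translate of $\sigma_h$ minus $G$, so that $D=Z_m$. Since $\|G\|<1$, the function $Z$ has exactly $2p$ sign changes per period, counted cyclically.

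By (7), $(e^{jx}Z_j)'=je^{jx}Z_{j-1}$. So between two points where $Z_j$ has opposite signs, $Z_{j-1}$ somewhere takes the sign of $Z_j$ at the later point. By induction, every $Z_j$ has at most $2p$ sign changes per period. By (8), so does $Z_\infty$.

Now $D$ has sign $(-1)^i$ at $x_*+ih$, which accounts for $2p$ sign changes. Either forbidden configuration would add two more. ∎

**Lemma B.2.** If $G$ is $h$-admissible and $\|G_r\|>e_r(h)$ for some finite $r\ge1$, then $\|G_\infty\|\ge e_\infty(h)$.

*Proof.* By (8), it suffices to show for $m\ge2$ that $\|G_{m-1}\|>e_{m-1}(h)$ implies $\|G_m\|>e_m(h)$. Suppose this fails. After multiplying $G$ by a suitable constant of modulus less than 1, we have $\|G_m\|<e_m(h)$ and $G_{m-1}(x_0)>e_{m-1}(h)$ for some $x_0$.

By the intermediate value theorem, the translate in Lemma B.1 can be chosen so that $x_0\in(x_*-h,x_*)$ and $D(x_0)=0$. The function $D$ is $C^1$, and (7) gives

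$$D'(x_0)\le m\big(e_{m-1}(h)-G_{m-1}(x_0)\big)<0 .$$

This contradicts Lemma B.1. ∎

**Lemma B.3.** For $0<h<h'$ there is $\eta>0$ with the following property. If $G$ is $h'$-admissible and $\|G_\infty\|\ge e_\infty(h')$, then $|G_\infty|>\eta$ on some closed interval of length $h$.

*Proof.* Write $E=E_\infty^{h'}$ and $e=e_\infty(h')=E(x_*)$. Lemma B.1 with $G=0$ gives $\alpha\in(0,h')$ such that $E\le0$ on $[x_*-h',x_*-\alpha]$ and $E\ge0$ on $[x_*-\alpha,x_*]$. Hence also $E\ge0$ on $[x_*,x_*+\beta]$, where $\beta=h'-\alpha$. Put $\delta=(h'-h)/2$ and

$$\eta_-(d)=\max_{x_*-\alpha\le y\le x_*-d}\min\{E(y),\,e-E(y+d)\},\qquad0\le d\le\alpha-\delta,$$

$$\eta_+(d)=\max_{x_*+d\le y\le x_*+\beta}\min\{E(y),\,e-E(y-d)\},\qquad0\le d\le\beta-\delta .$$

Each maximum is over an interval of length at least $\delta$. Since $E$ is analytic and nonconstant, it takes the values $0$ and $e$ only at isolated points. So $\eta_\pm$ are positive and continuous on their compact, possibly empty, domains. Choose $\eta>0$ with $2\eta$ smaller than $e$ and than all their values.

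Multiply $G$ by a constant of modulus less than 1 so that $\|G_\infty\|=G_\infty(x_0)=e-\eta$ for some $x_0$. Let $(z_-,z_+)$ be the component of $\{G_\infty>\eta\}$ that contains $x_0$. We claim that it is longer than $h$, which proves the lemma.

Otherwise, since $(\alpha-\delta)+(\beta-\delta)=h$, either $x_0-z_-\le\alpha-\delta$ or $z_+-x_0\le\beta-\delta$. In the first case let $d=x_0-z_-$, let $y$ attain $\eta_-(d)$, and put $D=E(\cdot-z_-+y)-G_\infty$. Then

$$D(z_-)=E(y)-\eta>0,\qquad D(x_0)=E(y+d)-(e-\eta)<0 .$$

Both $y$ and $y+d$ lie in $[x_*-h',x_*]$, so this contradicts Lemma B.1. In the second case let $y$ attain $\eta_+(z_+-x_0)$ and put $D=E(\cdot-z_++y)-G_\infty$. Then $D(x_0)<0<D(z_+)$, which is the other forbidden configuration. ∎

**Proof of Theorem 4.** Put $F(x)=f(e^x)$. By (6), the hypothesis says that $F_\infty$ has a zero in every closed interval of length $h$. This holds for $F=\sigma_h$, because $E^h_\infty(x+h)=-E_\infty^h(x)$. We must show that $\|F_r\|\le e_r(h)$.

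Suppose not. After a translation, and by continuity of $e_r$, there are $h'>h$ and $\theta\in(0,1)$ with $\theta|F_r(0)|>e_r(h')$. Take $\eta$ from Lemma B.3. Let $P$ be a large multiple of $h'$. Let $\chi$ and $G$ be the $2P$-periodic functions given on $[-P,P]$ by

$$\chi(x)=1-|x|/P,\qquad G=\theta\chi F .$$

Then $G$ is $h'$-admissible. For $|x|\le P$ and all $y$,

$$|G(x-y)-\theta\chi(x)F(x-y)|\le|y|/P .$$

If $|x-y|\le P$, this is the Lipschitz bound for $\chi$. Otherwise a zero of $\chi$ lies between $x$ and $x-y$, so $\chi(x)+\chi(x-y)\le|y|/P$.

Integrating, we get $G_m=\theta\chi F_m+O(1/P)$ uniformly on $[-P,P]$, for $m=r$ and $m=\infty$. So for large $P$ we have $\|G_r\|>e_r(h')$. We also have $|G_\infty|<\eta$ at $\pm P$ and at every zero of $F_\infty$ in $[-P,P]$. By periodicity, every closed interval of length $h$ contains a point where $|G_\infty|<\eta$. This contradicts Lemmas B.2 and B.3. ∎

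**Proof of Corollary 5.** Replacing $u$ by $t^{-r}u(t\,\cdot)$, we may assume $t=1$. By Proposition 1, it suffices to bound $|u(1)|$ when $u\in W_r$ and $\hat u(e^{-z_k})=0$ for all $k$. Put $F(x)=u^{(r)}(e^x)$. The constants below depend only on $r$ and $h_0$.

*Step 1: the initial values are small.* By Taylor's formula and (6),

$$\lambda^{r+1}\hat u(\lambda)=Q(\lambda)+F_\infty(-\log\lambda),\qquad Q(\lambda)=\sum_{i=1}^ru^{(r-i)}(0)\lambda^i .$$

Thus $|Q(e^{-z_k})|\le1$. For large $R_0$ there are at least $r$ nodes. The ratios $e^{z_0-z_k}$, $0\le k<r$, are separated from each other and from zero. Inverting their Vandermonde matrix gives $|u^{(r-i)}(0)|\le Ce^{iz_0}\le Ce^{-2iR}$, where $i=1,\dots,r$. Hence

$$|F_\infty(z_k)|\le Ce^{-R}\ \text{ when }|z_k|\le R,\qquad|u(1)-F_r(0)/r!|\le Ce^{-R}. \tag{9}$$

*Step 2: cut off.* Extend $(z_k)$ to a doubly infinite sequence, with new gaps equal to $h$. For $a\in(0,\frac12]$, to be chosen below, put

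$$\rho(x)=\min\{1,e^{a(|x|-R)}\}.$$

Then $\rho\ge e^{-R/2}$, and $\log\rho$ is $a$-Lipschitz. In particular

$$|\rho(x-y)-\rho(x)|\le a|y|e^{|y|/2}\rho(x).$$

Let $d_k=((1-\rho)F)_\infty(z_k)$. The function $|y|e^{|y|/2}$ is integrable against $g_\infty$, so $d_k$ differs from $(1-\rho(z_k))F_\infty(z_k)$ by at most $Ca\rho(z_k)$. By (9),

$$|d_k|\le C\epsilon\,\rho(z_k),\qquad\epsilon:=a+e^{-R/2}.$$

*Step 3: restore the zeros.* Fix a Gaussian $\varphi(x)=e^{-x^2/w^2}$ so narrow that

$$\sum_{l\ne k}\varphi(z_k-z_l)e^{|z_k-z_l|}\le\tfrac12$$

for every $h_0/2$-separated sequence. Let $\zeta$ be the real function whose Fourier transform is that of $\varphi$ divided by $\Gamma(1+i\xi)$. Then $g_\infty*\zeta=\varphi$. Since $1/\Gamma$ is entire of order one, we may shift the inversion contour to $\operatorname{Im}\xi=\pm1$. This gives $|\zeta(x)|\le Ce^{-|x|}$.

On sequences with the norm $\sup_k|c_k|/\rho(z_k)$, the matrix $(\varphi(z_k-z_l))$ is within $\frac12$ of the identity. So the system $\sum_lc_l\varphi(z_k-z_l)=d_k$ has a solution with $|c_l|\le C\epsilon\rho(z_l)$. The function $S=\sum_lc_l\zeta(\cdot-z_l)$ then satisfies $S_\infty(z_k)=d_k$ and

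$$|S(x)|\le C\epsilon\,\rho(x)\sum_le^{-|x-z_l|/2}\le C\epsilon\,\rho(x).$$

This constant does not depend on $a$ or $R$. Choose $a$ small and $R_0$ large, so that $|S|\le\rho$.

Now $G=(1-\rho)F-S$ satisfies $|G|\le1$, $G_\infty(z_k)=0$ for all $k$, and $|F-G|\le2\rho$. By Theorem 4,

$$|F_r(0)|\le e_r(h)+2\int g_r\rho\le e_r(h)+Ce^{-aR}.$$

Together with (9), this proves the claim. ∎

### B.3 The Main Theorem

**Lemma B.4.** Let $n\ge1$, $L>1$, and let $\Psi:W_r\to\mathbb R^n$ be odd and continuous. There are $t\in[1,L]$ and a function $f$ supported in $[0,L]$, with $|f|\le1$, such that

$$\Psi(I^rf)=0,\qquad|I^rf(t)|\ge\kappa_r\Big(\frac{\log L}n\Big)t^r .$$

*Proof.* For $y=(y_0,\dots,y_n)$ on the unit sphere, cut $[0,L]$ into consecutive pieces of lengths $Ly_i^2$. Let $f_y$ equal $\operatorname{sign}y_i$ on piece $i$, and zero beyond $L$. The map $y\mapsto f_y$ is odd and continuous into $L^1$, so $y\mapsto I^rf_y$ is continuous in $\|\cdot\|_*$. The Borsuk–Ulam theorem gives $f=f_y$ with $\Psi(I^rf)=0$.

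Let $h=(\log L)/n$ and $t_i=e^{ih}$ for $0\le i\le n$. Choose $x_*$ with $E_r^h(x_*)=e_r(h)$, and put $f_*(s)=\sigma_h(x_*+\log s)$. By (6),

$$I^rf_*(t_i)=(-1)^i\kappa_r(h)t_i^r .$$

If the conclusion fails, there is $\theta\in(0,1)$ with $|I^rf(t_i)|<\theta\kappa_r(h)t_i^r$ for all $i$. For either $\epsilon=\pm1$, the function $I^r(f+\epsilon\theta f_*)$ then has sign $\epsilon(-1)^i$ at $t_i$.

Suppose an absolutely continuous function vanishes at $0$ and has these signs at $n+1$ increasing points. Then its derivative has the same signs on sets of positive measure in the $n+1$ intervals that end at those points. Applying this $r$ times shows that $f+\epsilon\theta f_*$ takes the signs $\epsilon(-1)^i$ at $n+1$ increasing points, each interior to a piece. So does $f$, since $|f|=1>\theta$ there. As $f$ has at most $n+1$ pieces, this forces $\operatorname{sign}y_0=\epsilon$. That cannot hold for both values of $\epsilon$. ∎

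**Proof of Theorem 3(a).** Apply Lemma B.4 to $\Psi(u)=\Phi(u)-\Phi(-u)$. The histories $\pm I^rf$ have the same encoding, so $\kappa_r((\log L)/n)\le\kappa_r(1/N)$. Strict monotonicity gives $n\ge N\log L$. ∎

**Proof of Theorem 3(b).** Let $h=1/N$ and $J=[-d_0,\log L+d_0]$, where $d_0$ is a large constant. For $x\in J$, let $d(x)$ be the distance to the nearer endpoint of $J$. Define

$$z_0=-d_0,\qquad z_{k+1}=z_k+h\Big(1-\frac1{(2+d(z_k))^2}\Big),$$

and stop at the first $z_M\ge\log L+d_0$. Take any controllable SSM with rates $e^{-z_0},\dots,e^{-z_M}$.

All gaps lie in $[3h/4,h]$. Hence $\sum_{k<M}(2+d(z_k))^{-2}\le C(h)$, and summing the gaps gives

$$M\le(\log L+2d_0)/h+1+C(h).$$

The sum of the rates is also bounded independently of $L$.

Let $t\in[1,L]$ and $d=d(\log t)\ge d_0$. Consider the nodes from the last one at or below $\log t-d$ to the first one at or above $\log t+d$. The left end $z_k$ of each of their gaps has $d(z_k)\le2d+h$. So these gaps are at most $(1-\mu)h$, where $\mu=(2+2d+h)^{-2}$. By Corollary 5 with $h_0=h$ and $R=d/2$, and by (2),

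$$\frac{\mathrm{err}_r(t)}{t^r}\le\kappa_r(h)-\frac c{(2+2d+h)^2}+Ce^{-ad/2}.$$

The constants depend only on $r$ and $h$. Choose $d_0=d_0(h,r_0)$ so large that the corollary applies and the right side is at most $\kappa_r(h)$, for all $d\ge d_0$ and $r\le r_0$. ∎

### B.4 Orthogonal Form

**Lemma B.5.** Let $\lambda_1,\dots,\lambda_k$ have positive real part. The function

$$\Theta(z)=\prod_j\frac{z-\bar\lambda_j}{z+\lambda_j}$$

is the Laplace transform of a measure $b=\delta_0+b_0(s)\,ds$ with $\|b_0\|\le2\sum_j\operatorname{Re}\lambda_j$ and $\|b_0\|_1\le2k$.

*Proof.* Let $\mathbf B_i=\sqrt{2\operatorname{Re}\lambda_i}$. Let $\mathbf A$ be lower triangular, with diagonal $-\lambda_i$ and entries $-\mathbf B_i\mathbf B_j$ below it. Then $\mathbf A+\mathbf A^*=-\mathbf{BB}^*$, so $e^{s\mathbf A}$ is a contraction. Integrating the derivatives of $e^{s\mathbf A}e^{s\mathbf A^*}$ and $e^{s\mathbf A^*}e^{s\mathbf A}$ gives

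$$\int_0^\infty e^{s\mathbf A}\mathbf{BB}^*e^{s\mathbf A^*}ds=\int_0^\infty e^{s\mathbf A^*}\mathbf{BB}^*e^{s\mathbf A}\,ds=\mathbf I. \tag{10}$$

By the matrix determinant lemma,

$$1-\mathbf B^*(z-\mathbf A)^{-1}\mathbf B=\frac{\det(z+\mathbf A^*)}{\det(z-\mathbf A)}=\Theta(z).$$

So $b_0(s)=-\mathbf B^*e^{s\mathbf A}\mathbf B$, and $|b_0|\le|\mathbf B|^2$. Also $|b_0(2s)|\le|e^{s\mathbf A^*}\mathbf B|\,|e^{s\mathbf A}\mathbf B|$, whose integral is at most $k$ by Cauchy–Schwarz and (10). ∎

**Proof of Proposition 9.** For real rates, the matrices in the last proof are (5). This gives skew-symmetry, and (10) gives orthonormality and controllability.

Put $\mathbf c=\mathbf C(-\mathbf A)^{-r}$ and $K(s)=\mathbf ce^{s\mathbf A}\mathbf B$. For $|f|\le1$ we have $\int Kf=\mathbf Cx(I^rf)$, which is within $t^r$ of $I^rf(t)$. Hence $\|K\|_1\le2t^r$, and

$$|\mathbf c|^2=\|K\|_2^2\le\|K\|_1\|K\|\le2t^r|\mathbf c||\mathbf B| .$$

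The Frobenius norm of $\mathbf A$ is at most $|\mathbf B|^2$. So $|\mathbf C|\le2t^r|\mathbf B|^{2r+1}$. ∎

### B.5 Log-Uniform Initialization

We use the **Bohr–Favard inequality** [18]: if $v$ is bounded on $\mathbb R$, $|v^{(r)}|\le1$, and the Fourier transform of $v$ vanishes on $(-\pi w,\pi w)$, then $\|v\|\le k_rw^{-r}$.

Polynomial growth suffices in place of boundedness. Indeed, such a $v$ is the convolution of $v^{(r)}$ with an integrable kernel, whose transform is $(i\xi)^{-r}$ smoothly cut off inside the gap.

**Lemma B.6.** Fix $r$, positive $w,\delta,C_0$, and a compact set $\mathcal K\subset\{\operatorname{Re}z>0\}$. Let $u\in W_r$. Suppose $\hat u$ vanishes on a conjugation-symmetric multiset of at most $C_0N$ points of $N\mathcal K$, whose group delay (4) is at least $1+\delta$ for $|\xi|\le\pi wN$. Then

$$|u(1)|\le(k_rw^{-r}+o(1))N^{-r}$$

as $N\to\infty$, uniformly over such $u$ and such multisets.

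*Proof.* Take $\Theta$ and $b$ from Lemma B.5. Then $\Theta(i\xi)=e^{-i\vartheta(\xi)}$ with $\vartheta'=\tau$.

On the line $z=-1+i\xi$, each factor of $\Theta$ has modulus $1+O(1/N)$ and differs from 1 by $O(N/(N+|\xi|))$. Telescoping and Plancherel's theorem give $\int|b_0|^2e^{2s}ds=O(N^3)$. Hence

$$\int(1+s)^r\,d|b|(s)=O(N^{3/2}). \tag{11}$$

*Step 1: low frequencies are absent near lag 1.* Let $\psi$ be a Schwartz function whose Fourier transform $\tilde\psi$ is supported in $(-\pi w,\pi w)$. Put $\psi_N(s)=N\psi(N(s-1))$. Then $\psi_N=b*V$, where

$$V(s)=\frac N{2\pi}\int\tilde\psi(\eta)\,e^{i[N(s-1)\eta+\vartheta(N\eta)]}\,d\eta .$$

For $s\ge0$, the phase has derivative at least $N(s+\delta)$ on the support of $\tilde\psi$. Its higher derivatives are $O(N)$, because there are $O(N)$ points and they lie in $N\mathcal K$. Repeated integration by parts gives

$$|V(s)|\le C_kN\,(N(1+s))^{-k}\qquad\text{for all }s\ge0\text{ and all }k .$$

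Split $V=V_++V_-$ according to the sign of $s$. On $s>0$, the function $b*V_-$ is a combination of the functions $s^le^{-\lambda_js}$, with $l$ less than the multiplicity of $\lambda_j$. These integrate to zero against $u$. With (11), we obtain for every $k$

$$\int_0^\infty u\,\psi_N=\int_0^\infty u\,(b*V_+)=O(N^{-k})\,\|u\|_* . \tag{12}$$

*Step 2: rescale.* Take any sequence $N\to\infty$ with corresponding histories $u_N$. Put $v_N(y)=N^ru_N(1+y/N)$ for $y\ge-N$, so that $|v_N^{(r)}|\le1$. Let $P_N$ be the Taylor polynomial of $v_N$ at $0$ of degree less than $r$, and let $p_N$ be the largest modulus of its coefficients. Then $|v_N-P_N|\le|y|^r$ and $\|u_N\|_*\le C(1+p_N)$. By (12),

$$\int_{-N}^\infty v_N\psi=o(1+p_N). \tag{13}$$

By prescribing derivatives of $\tilde\psi$ at $0$, we can give $\psi$ arbitrary moments of orders less than $r$. Using such test functions to extract the coefficients of $P_N$ gives $p_N\le C+o(1+p_N)$. So $p_N$ is bounded.

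Every subsequence of $(v_N)$ therefore has a further subsequence that converges locally uniformly and is dominated by $C(1+|y|)^r$. The limit $v$ has $|v^{(r)}|\le1$. By (13), its Fourier transform vanishes on $(-\pi w,\pi w)$. The Bohr–Favard inequality gives $|v(0)|\le k_rw^{-r}$. Since the sequence was arbitrary, the lemma follows. ∎

**Proof of Theorem 6.** Choose $w<1$ with $w^{-r}<1+\varepsilon$, and $\delta>0$ with $(1+\delta)^4w<1$. The group delay $\tau_0$ of the base is positive and even, with $\int_0^\infty\tau_0=\pi m$. Hence the continuous functions

$$T_\Lambda(\eta)=\frac1m\int_{1/\Lambda}^\Lambda\tau_0(\eta/v)\,\frac{dv}{v^2}$$

increase to $\pi/|\eta|\in(0,\infty]$ as $\Lambda\to\infty$. By compactness, we can fix $\Lambda\ge e$ with $T_\Lambda>(1+\delta)^4$ on $[-\pi w,\pi w]$.

Fix $t\in[1,L]$, and retain the copies for which $v_i=t\Delta_i/N$ lies in $[1/\Lambda,\Lambda]$. This range is contained in the sampling range. The joint group delay $\tau$ of the retained copies satisfies

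$$\frac{\tau(N\eta/t)}t=\frac1N\sum_{\text{retained }i}\frac{\tau_0(\eta/v_i)}{v_i}. \tag{14}$$

For $N\ge m$, the expected number of copies per unit of $\log\Delta$ lies in $[N/m,2N/m]$. So (14) is a sum of independent variables in $[0,C/N]$, with total mean at least $T_\Lambda(\eta)$. By Chernoff's bounds, each of the following has probability at least $1-e^{-cN}$:

- at most $C_0N$ rates are retained;
- at a given $\eta\in[-\pi w,\pi w]$, the sum (14) is at least $(1+\delta)^3$.

On the first event, (14) is Lipschitz in $\eta$, with a constant independent of $N$, $t$ and $L$. A fixed finite net then shows that, with probability at least $1-Ce^{-cN}$,

$$\tau(\xi)\ge(1+\delta)^2t\qquad\text{for all }|\xi|\le\pi wN/t .$$

Take a union bound over the $O(1+\log L)$ powers $t$ of $1+\delta$ in $[1,L]$. For equally spaced $\log\Delta_i$, (14) is a Riemann sum with mesh $O(1/N)$, and the same bounds hold deterministically for large $N$.

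Every $t'\in[1,L]$ lies in $[t,(1+\delta)t]$ for one of these $t$. Then $\tau(\xi)\ge(1+\delta)t'$ for $|\xi|\le\pi wN/t'$. If the joint state of $u$ is zero, Proposition 1 shows that $\hat u$ vanishes at the rates of every copy. In the random case, different copies almost surely share no rate, so $\hat u$ vanishes on the whole retained multiset. Rescale $t'$ to 1 and apply Lemma B.6. This gives

$$\mathrm{err}_r(t')\le(k_rw^{-r}+o(1))\,(t'/N)^r$$

uniformly, and (3) completes the proof.

In the equally spaced case, copies can share a rate only when the spacing divides $\log(\nu/\nu')$ for two distinct base rates $\nu,\nu'$ on a common ray. **The deterministic assertion of the theorem is to be read as excluding these resonant spacings.** They form a countable set, and the same proof applies to all other spacings. ∎

### B.6 Necessity

**Proof of Theorem 7.** It suffices to prove the lower bound for closed intervals. Other intervals follow by approximation from inside. The upper bound then follows by applying the lower bound to the two components of $[0,\log L]\setminus J$.

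Let $h=1/N$ and $\Lambda=C_1n^4$, with $C_1$ large. If $|J|\le2\log\Lambda$, there is nothing to prove. Otherwise rescale time so that $J=[-\log\Lambda,\ \log T+\log\Lambda]$ with $T>1$. The rescaled SSM has resolution $N$ on $[1,T]$. Call a rate *slow* if $|\lambda|<1/(\Lambda T)$ and *fast* if $|\lambda|>\Lambda$. Let $m$ be the number of remaining rates. Each of the three classes is symmetric under conjugation.

Vanishing at the $m$ remaining rates is a system of $m$ real linear conditions. Add one trivial condition and apply Lemma B.4. We obtain $f$ supported in $[0,T]$, with $|f|\le1$ and $\hat f$ vanishing at these rates, and $t\in[1,T]$ with

$$|I^rf(t)|\ge\kappa_r(h_1)t^r,\qquad h_1=\frac{\log T}{m+1}.$$

We now create zeros at the other rates while changing $f$ only slightly. Let $b_{\rm slow}$ be the measure of Lemma B.5 for the slow rates. Since $\|f\|_1\le T$,

$$\|b_{\rm slow}*f-f\|\le2n/\Lambda .$$

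Let $b_{\rm fast}$ be the measure for the fast rates, with each factor of $\Theta$ divided by its unimodular value at $0$. A normalized factor equals

$$1-z\,\frac{2\operatorname{Re}\lambda}{\bar\lambda\,(z+\lambda)},$$

and the fraction is the transform of a function of $L^1$ norm $2/|\lambda|$. Put $\eta=n/\sqrt\Lambda$ and $\chi=\eta^{-1}\mathbf 1_{[0,\eta]}$, whose derivative has total variation $2/\eta$. By Lemma B.5, every partial product of the factors is the transform of a measure of total variation at most $3n$. Telescoping gives

$$\|b_{\rm fast}*\chi-\chi\|_1\le n\cdot3n\cdot\frac4{\eta\Lambda}=12\eta .$$

The real function $f_1=b_{\rm fast}*\chi*b_{\rm slow}*f$ therefore satisfies $\|f_1-\chi*f\|\le C\eta$. Its transform vanishes at all rates, with multiplicity. So $I^rf_1/(1+C\eta)$ belongs to $W_r$ and has state zero. Moreover

$$|I^r(\chi*f)(t)-I^rf(t)|\le\eta t^{r-1}\le\eta t^r .$$

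Proposition 1 now gives $\kappa_r(h_1)\le\kappa_r(h)+C\eta$.

By (2), $\kappa_r(h_2)-\kappa_r(h)\ge c(h_2-h)$ for $h\le h_2\le2h$. Since $\eta=1/(n\sqrt{C_1})$ and $\kappa_r$ is increasing, a large $C_1=C_1(r,h)$ forces $h_1\le h(1+1/n)$. Hence

$$N\log T\le(m+1)(1+1/n)\le m+3 .$$

That is, $m\ge N|J|-2N\log\Lambda-3$. ∎

**Proof of Proposition 8.** Let $U_n$ be the Chebyshev polynomial of the second kind. It is classical that $\operatorname{sign}U_n$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $n$. Put $f(s)=\operatorname{sign}U_n(2e^{-\Delta s}-1)$. The substitution $y=e^{-\Delta s}$ shows that $\hat f(k\Delta)=0$ for $1\le k\le n$. So $u=I^rf$ has state zero.

The sign changes of $f$ are at $s_j=-\frac2\Delta\log\cos\frac{j\pi}{2n+2}$ for $1\le j\le n$. They satisfy

$$s_1\ge\frac{\pi^2}{4\Delta(n+1)^2},\qquad s_n\le\frac{2\log(n+1)}\Delta .$$

For $t\le s_1$ we have $|u(t)|=t^r/r!$. For $t\ge s_n$ we have

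$$|u(t)|\ge\big(2(1-s_n/t)^r-1\big)\,t^r/r! .$$

Since $\kappa_r(1/N)<1/r!$, resolution $N$ on $[1,L]$ forces $s_1<1$ and $L\le Cs_n$. Hence $L\le Cs_n/s_1\le C(n+1)^2\log(n+1)$. ∎
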